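\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Streaming Submodular Maximization with a $d$-Knapsack Constraint:
The Optimal Ratio Is $(1+o(1))/\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Xu and Cui gave a single-pass $(\frac1{1+2d}-\epsilon)$-approximation for maximizing a monotone submodular function under $d$ knapsack constraints. For fixed $d$ and $\epsilon$ it stores $O(b\log b)$ elements, where $b$ is the standardized budget. We give a deterministic single-pass algorithm with the same order of memory in $b$ and ratio $1/\varphi(d)-\epsilon$, where
\[
\varphi(d)=\min\Big\{\sqrt{2d+1/4}+3/2,\ \sqrt d+30d^{1/4}\Big\}.
\]
This is an improvement for every $d\ge2$. It is asymptotically optimal, leading constant included: for $d\ge9$, no algorithm with this memory beats $1/(\lfloor\sqrt d\rfloor-1)$. If the elements are small relative to the budgets, or if the budgets may be exceeded by a factor $1+\epsilon$, we obtain ratios arbitrarily close to $1/2$ for every fixed $d$.
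\end{abstract}

\section{Introduction}
Recommendation and summarization systems choose a few items from a collection that may be too large to store. The utility of a selection typically has diminishing returns, and the selection must respect several budgets at once, such as reading time, age and price. These features lead to submodular maximization under $d$ knapsack constraints over a data stream.

With one budget, the best ratio attainable in a single pass is now known to be $1/2$ \cite{sieve,fnsz,hmm}. With $d$ budgets, Yu, Xu and Cui \cite{yxc} obtained $\frac1{1+2d}-\epsilon$ by accepting an element when its gain per unit weight passes a fixed threshold in every knapsack. Their rule loses a factor of order $d$ because one knapsack can fill up while the others are almost empty.

In this paper, we show that this loss is avoidable. Adjusting the price of each resource during the stream gives a ratio close to $1/2$ for any fixed $d$, at the cost of a slight overflow. The remaining difficulty comes from pairs of heavy elements that only just fit together. We prove, by an algorithm and a lower bound, that such pairs cost a factor $(1+o(1))\sqrt d$.

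Section II states the problem and compares our results with earlier ones. Section III contains the algorithms, their analysis and the lower bound. Section IV records the consequences for recommendation, and Section V concludes.

\section{Formulation and Main Results}
\subsection{Problem Formulation}
The $n$ elements of a ground set $V$ arrive in arbitrary order. A monotone submodular function $f:2^V\to[0,\infty)$ is given by a black box, which we query only on sets of elements held in memory. Write $f(X|S)=f(S\cup X)-f(S)$, and omit the braces around singletons. Subtracting a constant, we assume $f(\emptyset)=0$.

Element $e$ has weight $c_i(e)$ in knapsack $i\in[d]=\{1,\dots,d\}$. Weights, and other numbers attached to elements, extend to sets by summation. The problem, called $d$-MASK in \cite{yxc}, is
\[
\text{maximize } f(S)\quad\text{subject to}\quad c_i(S)\le b\ \text{ for all } i\in[d].
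\]
As in \cite{yxc}, the instance is scaled so that all budgets equal $b$ and $1\le c_i(e)\le b$. Weights may be real. A feasible set has at most $b$ elements, and we assume $b\ge2$. The optimal value is $\OPT$, which we assume positive. Throughout, $0<\epsilon<1/6$, and \emph{the constants in memory and query bounds may depend on $d$ and $\epsilon$}.

\subsection{Related Work and Main Results}
Offline, the ratio $1-1/e-\epsilon$ is attainable for fixed $d$ \cite{kst}. In one pass under a cardinality constraint, Badanidiyuru et al.\ \cite{sieve} obtained $1/2-\epsilon$, and Feldman et al.\ \cite{fnsz} showed that $1/2$ cannot be beaten with memory independent of $n$. For one knapsack, the ratio $1/3$ of \cite{yxc} was raised to $0.363$ \cite{hky}, then to $2/5$ \cite{hk}, and recently to $1/2$ by Hajiaghayi, Mittal and Monemizadeh \cite{hmm}, in each case up to $\epsilon$.

For $d\ge2$, the best published single-pass guarantee that we know is still that of \cite{yxc}. The related ratios in \cite{kumar,szz} are also of order $1/d$. So is the ratio of \cite{lcd} on the integer lattice, which approaches $1/(1+d)$ for small elements. Table~\ref{tab} compares these guarantees with ours.

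\begin{table}[h]
\centering
\caption{Single-pass ratios for $d\ge2$, omitting $\epsilon$}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & Earlier & This paper & Limit with $O(b\log b)$ memory\\\hline
$d=2,\ 3,\ 10$ & $1/5,\ 1/7,\ 1/21$ \cite{yxc} & $0.28,\ 1/4,\ 1/6$ (Theorem~\ref{main}) & $1/2$ \cite{fnsz}\\\hline
Large $d$ & $1/(1+2d)$ \cite{yxc} & $1/(\sqrt d+30d^{1/4})$ (Theorem~\ref{main}) & $1/(\lfloor\sqrt d\rfloor-1)$ (Theorem~\ref{lower})\\\hline
Small elements & $1/(1+d)$ \cite{lcd} & $1/2$ (Theorem~\ref{half}) & $1/2$ \cite{fnsz}\\\hline
\end{tabular}
\end{table}

The gain is in the ratio, not in speed. Our constants are very large functions of $d$ and $1/\epsilon$, and we make more queries per element than \cite{yxc}. A superpolynomial dependence on $d$ is to be expected: even offline and for linear $f$, approximation within $d^{1-\epsilon}$ in polynomial time would imply NP${}={}$ZPP \cite{dgv}.

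Several ingredients come from earlier work. We estimate $\OPT$ as in \cite{sieve,yxc}. Replacing an optimal element by the first arrival that matches its guessed weight and gain follows \cite{hky,hkmy}. Our price update is online gradient descent \cite{zink}. Subsampling was used for streaming submodular maximization in \cite{fkk}, and we combine it with a weighted Caro--Wei bound \cite{sty}. Algorithm~\ref{summary} was suggested by work on box covers and majority tournaments \cite{bl,abkkw}, and the sequences in its analysis are of the kind studied by Gowers and Long \cite{gl}. The lower bound is a reduction from set disjointness \cite{cks}.

\section{Streaming Algorithms for Maximizing Monotone Submodular Functions}
Our algorithms \emph{offer} candidate sets and retain the best feasible one. Every singleton is offered. This gives $\OPT/2$ if some optimal set has at most two elements, so we fix an optimal set $O^*$ and assume $|O^*|\ge3$. Put
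\[
\gamma=1/\lceil20d/\epsilon\rceil,\qquad \alpha=100/\gamma^2,\qquad \delta_0=\gamma/\alpha,
\]
and for $1\le j\le1/\gamma$ let
\[
N_j=\lceil d+2d/\delta_{j-1}\rceil,\qquad \delta_j=\gamma/(16N_j).
\]
The sequence $\delta_j$ is decreasing.

We first suppose that a number $\tau$ with $\tau\le\OPT<2\tau$ is known, and we divide $f$ by $\tau$. Thus $1\le\OPT<2$. We allow the procedures that use $\tau$ to miss an initial part of the stream in which all elements have value below $\gamma/b$. Section~\ref{final} removes the need to know $\tau$. Let $x$ be the best value of a feasible offered set, and put $\bar x=x+\gamma$.

\subsection{Special Case: Budgets That May Be Slightly Exceeded}
A \emph{scale} is a vector $\rho\in[1,b]^d$ of powers of two. Given $\rho$, write $w_i(e)=c_i(e)/\rho_i$ and $\|e\|=\sum_iw_i(e)$.

For a level $j$, abbreviate $\delta=\delta_j$ and $N=N_j$. A \emph{program} of level $j$ is a list of at most $3d/\delta+3N$ instructions. Its main thread moves forward through the stream and holds a set $S$, initially empty.

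A \emph{scan at price} $\lambda\in(\gamma\mathbb Z\cap[0,25/\gamma])^d$ starts at the position of the main thread, with a frozen copy of $S$ and with $B=\emptyset$. It adds each arriving element $e$ to $B$ if
\[
\|e\|\le\delta\quad\text{and}\quad f(e|S\cup B)\ge\lambda\cdot w(e).
\]
It stops when $\|B\|\ge\delta$ or the stream ends. Hence $\|B\|<2\delta$. There are three kinds of instruction.
\begin{itemize}
\item \textsc{Fill}$(\lambda)$: the main thread performs a scan and then adds $B$ to $S$.
\item \textsc{Probe}$(\lambda)$: a scan is launched in the background. The next instruction starts at once, from the same position and with the same $S$.
\item \textsc{Take}$(z,\theta)$: the main thread waits for the first element $e$ with $f(e|S)\ge\theta$ and $c_i(e)\le z_i$ for all $i$, and adds it to $S$. We call $e$ a \emph{proxy}. The allowed parameters are $\theta\in\delta\mathbb Z\cap[0,2]$ and $z_i\in\{k\delta\rho_i,\ b-k\delta\rho_i: k=0,\dots,2/\delta\}$.
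\end{itemize}
The number of programs for a given scale depends only on $d$ and $\epsilon$, so we can run them all.

\begin{algorithm}[H]
\caption{ALL-PROGRAMS ($\tau$ known)}\label{programs}
\begin{algorithmic}[1]
\State Run every program of every level, for every scale, in parallel.
\For{each program, when the stream ends}
\State Let $G$ be the union of the sets $B$ of all its scans.
\State Offer $G\cup P$ for every subset $P$ of its proxies.
\EndFor
\end{algorithmic}
\end{algorithm}

For $e\in O^*$, let $p_e$ be its marginal gain over the elements of $O^*$ that arrive before it. Then $p(O^*)=\OPT$, and $p(X)\le f(X)$ for all $X\subseteq O^*$. The first lemma shows that each knapsack is tight on account of at most one pair of elements.

\begin{lemma}\label{structure}
There are a scale, a level, disjoint sets $L,M\subseteq O^*$ of elements that are not missed, and a loopless multigraph $H$ on $L$ whose edges have distinct labels in $[d]$, such that:
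\begin{enumerate}
\item $p(L\cup M)\ge\OPT-11d\gamma$.
\item $|L|\le N$, $\|M\|\le2d$, and $\|e\|\le\delta$ for all $e\in M$.
\item If $X\subseteq L\cup M$ does not contain both ends of an edge labelled $i$, then $c_i(X)\le b-\gamma\rho_i$.
\item Every $v\in L$ has an allowed vector $z^v$ with $c_i(v)\le z^v_i\le c_i(v)+\delta\rho_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_i$ and $h_i'$ be the heaviest and second heaviest elements of $O^*$ in knapsack $i$. Choose $\rho_i$ with $\rho_i\le b-c_i(h_i)<2\rho_i$. Then $w_i(O^*\setminus h_i)<2$. Call $h_1,\dots,h_d$ the top elements. The other elements have total norm at most $2d$. We make three deletions from $O^*$.

First, delete the missed elements. Their total $p$-value is at most $\gamma$.

Second, consider each $i$ with $w_i(h_i')<\gamma$ and $c_i(O^*)>b-\gamma\rho_i$. Here $w_i(O^*\setminus h_i)>1-\gamma$, and each term of this sum is below $\gamma$. So $O^*\setminus h_i$ contains at least $(1-2\gamma)/(2\gamma)\ge1/(4\gamma)$ disjoint groups with $w_i$-weight in $[\gamma,2\gamma)$. Delete a group of $p$-value at most $8\gamma$.

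Third, choose a level $j$ for which the non-top elements with norm in $(\delta_j,\delta_{j-1}]$ have total $p$-value at most $2\gamma$, and delete them. Such a level exists because the $1/\gamma$ intervals are disjoint.

Let $M$ consist of the surviving non-top elements of norm at most $\delta_j$, and let $L$ consist of the other survivors. Properties 1) and 2) follow.

If $w_i(h_i')\ge\gamma$ and both $h_i$ and $h_i'$ survive, then both lie in $L$. Join them by an edge labelled $i$. When $w_i(h_i')\ge\gamma$, a set $X$ as in 3) omits $h_i$ or $h_i'$, which frees at least $\gamma\rho_i$. When $w_i(h_i')<\gamma$, this room either existed already or was made by the second deletion. This proves 3).

Finally, $c_i(v)<2\rho_i$ if $v\ne h_i$, and $b-c_i(v)<2\rho_i$ if $v=h_i$. Rounding gives 4).
\end{proof}

Fix these objects from now on. The next lemma builds a program that imitates $M$ together with any chosen part of $L$. The algorithm cannot know when the elements of $M$ arrive, and probes deal with this. A scan that fills slowly shows that a whole batch of $M$ has low marginal value, while using far less capacity than the batch.

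\begin{lemma}\label{imitate}
For every $R\subseteq L$ there is a program with proxies $s_v$ $(v\in R)$, and there are nonnegative numbers $g_0$ and $g_v$ $(v\in L)$, such that the sets $F_T=G\cup\{s_v:v\in T\}$, $T\subseteq R$, satisfy the following.
\begin{enumerate}
\item $c_i(F_T)\le c_i(M\cup T)+\gamma\rho_i$ for all $i$, and $f(F_T)\ge g_0+g(T)-\gamma$. In particular, if $T$ is independent in $H$, then $F_T$ is feasible and $g_0+g(T)\le\bar x$.
\item $\sum_{e\in M}f(e|F_R)\le g_0+8d\gamma$, and $f(v|F_R)\le g_v$ for all $v\in L$.
\item $g_v$ depends on $R$ only through its members that arrive before $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Construction.} In arrival order, $L$ cuts $M$ into at most $N+1$ runs. Cut each run into consecutive nonempty batches of norm below $2\delta_0$, all but the last of norm at least $\delta_0$. There are at most $2d/\delta_0+N+1\le2N$ batches.

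We treat the batches and the elements of $L$ in arrival order, appending instructions as we go. We maintain the invariant that the main thread has not read any element of $L\cup M$ whose treatment has not begun.

To treat $v\in L$, set $g_v=f(v|S)$ for the current $S$. If $v\in R$, append \textsc{Take}$(z^v,\delta\lfloor g_v/\delta\rfloor)$. The element $v$ passes this test, so a proxy $s_v$ is found no later than $v$. Its gain is at least $g_v-\delta$.

Batches are treated in steps, numbered $t=1,2,\dots$ across all batches. Start with $\lambda_1=0\in\mathbb R^d$. In step $t$, round $\lambda_t$ down to $\hat\lambda_t\in(\gamma\mathbb Z)^d$, and consider the scan at price $\hat\lambda_t$ from the current position.
\begin{itemize}
\item If it stops without reading the last element of the batch, append \textsc{Fill}$(\hat\lambda_t)$. Let $a_t=w(B)$, and let $U_t$ be the set of elements of the batch that this scan reads. Continue with the same batch.
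\item Otherwise append \textsc{Probe}$(\hat\lambda_t)$. Let $a_t=0$, and let $U_t$ be the rest of the batch, all of which the probe reads. The batch is finished.
\end{itemize}
Both cases preserve the invariant. Put $u_t=w(U_t)$ and, coordinatewise,
\[
\lambda_{t+1}=\max\{0,\ \lambda_t+\alpha(a_t-u_t)\}.
\]
Let $g_0$ be the sum of the gains $f(B|S)$ of the \textsc{Fill} instructions. Property 3) is clear from the construction.

\underline{Prices and loads.} We show by induction on $t$ that
\begin{equation}\label{inv}
\|\lambda_{t+1}\|_2\le\sqrt{6\alpha}\quad\text{and}\quad\sum_{s\le t}a_s\le w(M)+\tfrac\gamma4\mathbf 1 .
\end{equation}
This is trivial for $t=0$. Assume it for $t-1$. Since $\sqrt{6\alpha}<25/\gamma$, the price $\hat\lambda_t$ is allowed.

Let $C$ be the union of the sets filled in steps $1,\dots,t$, and let $g_0^t$ be their total gain. Then $w(C)\le w(M)+(\gamma/4+2\delta)\mathbf 1\le w(M)+\gamma\mathbf 1$. Hence $\|C\|\le3d$, and $C$ is feasible by Lemma~\ref{structure}. Submodularity gives $g_0^t\le f(C)<2$. The acceptance rule gives
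\[
\sum_{s\le t}\lambda_s\cdot a_s\le g_0^t+\gamma\|C\|\le g_0^t+3d\gamma .
\]
The vectors $a_s,u_s$ are nonnegative and have $\ell_1$-norm at most $2\delta_0$. Therefore
\[
\sum_{s\le t}\|a_s-u_s\|_2^2\le2\delta_0(\|C\|+\|M\|)\le10d\delta_0.
\]
Now sum the inequalities $\|\lambda_{s+1}\|_2^2\le\|\lambda_s\|_2^2+2\alpha\lambda_s\cdot(a_s-u_s)+\alpha^2\|a_s-u_s\|_2^2$ over $s\le t$. Using $\alpha\delta_0=\gamma$, we get
\begin{equation}\label{regret}
\frac{\|\lambda_{t+1}\|_2^2}{2\alpha}+\sum_{s\le t}\lambda_s\cdot u_s\le g_0^t+8d\gamma\le3 .
\end{equation}
This gives the first part of (\ref{inv}). The second follows from $\lambda_{t+1}\ge\alpha\sum_{s\le t}(a_s-u_s)$ and $\sqrt{6/\alpha}<\gamma/4$.

Each fill has norm at least $\delta$. So there are at most $3d/\delta$ fills, $2N$ probes and $N$ takes, and the list is a valid program.

\underline{Properties 1) and 2).} In each coordinate of $w$, the fills exceed $M$ by at most $\gamma/4$. The probes weigh at most $2N\cdot2\delta=\gamma/4$, and the proxies of $T$ exceed $T$ by at most $N\delta=\gamma/16$. This proves the load bound. By submodularity, the fills and the proxies of $T$ alone have value at least $g_0+g(T)-N\delta$. This proves 1).

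The sets $U_t$ partition $M$. Each $e\in U_t$ was either accepted by scan $t$, so that $e\in F_R$, or failed its price test against a subset of $F_R$. In both cases $f(e|F_R)\le\lambda_t\cdot w(e)$, so (\ref{regret}) gives the first part of 2). The second part holds because $S\subseteq F_R$ at all times.
\end{proof}

\begin{lemma}\label{soft}
Algorithm~\ref{programs} offers a set $F$ with $f(F)\ge(1/2-\epsilon)\OPT$ and $c_i(F)\le(1+\epsilon)b$ for all $i$.
\end{lemma}
\begin{proof}
Take $R=L$ and $F=F_L$. Its loads are at most $b+\gamma\rho_i\le(1+\epsilon)b$. Also,
\[
\OPT-11d\gamma\le f(L\cup M)\le f(F)+g_0+8d\gamma+g(L)\le2f(F)+9d\gamma .
\]
The claim follows from $20d\gamma\le\epsilon\le\epsilon\,\OPT$.
\end{proof}

\subsection{General Case: Exact Budgets}
To respect the budgets, we may use only the proxies of an independent set of $H$. Define
\[
r(m)=\tfrac12+\sqrt{2m+\tfrac14},\qquad\text{so that}\qquad r(m)(r(m)-1)/2=m .
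\]
A graph with $m$ edges can be properly colored with at most $r(m)$ colors, because an optimal coloring has an edge between every two classes. We first choose the independent set greedily.

\begin{lemma}\label{greedy}
Algorithm~\ref{programs} ensures $p(L\cup M)\le(1+r(d))\bar x+8d\gamma$.
\end{lemma}
\begin{proof}
We choose an independent set $R$ during the construction in Lemma~\ref{imitate}. At any moment, let $\sigma$ be the sum of the fill gains so far and of the numbers $g_v$ for the members of $R$ so far. Let $A$ be the set of untreated elements of $L$ with no neighbor in $R$, and put $\xi=\bar x-\sigma$. By Lemma~\ref{imitate}, $\xi\ge0$.

Just before an element of $L$ is treated, we have
\begin{equation}\label{look}
f(u|S)\le\xi\qquad\text{for all }u\in A.
\end{equation}
To see this, end the program at that point with \textsc{Take}$(z^u,\delta\lfloor f(u|S)/\delta\rfloor)$. The proof of Property 1) applies to this shorter program. So it offers a feasible set of value at least $\sigma+f(u|S)-\gamma$.

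Let $m$ be the number of edges inside $A$, and consider the potential $\Phi=r(m)\xi$. We charge each fill its gain, and we charge each $u\in L$ the value $f(u|S)$ when it leaves $A$. We claim that $\Phi$ always drops by at least the amount charged. For a fill this holds because $r(m)\ge1$.

Suppose that $v\in A$ is to be treated and has $D$ edges to the rest of $A$. Put $r'=r(m-D)$ and $\beta=r(m)-r'$.

\underline{Case 1:} $g_v\le\beta\xi$. Leave $v$ out of $R$. The charge is $g_v$, and $\Phi$ drops by $\beta\xi$.

\underline{Case 2:} $g_v>\beta\xi$. Put $v$ in $R$. By (\ref{look}) we have $\beta<1$, so $D=\beta(2r'+\beta-1)/2\le\beta r'$. The element $v$ and at most $D$ neighbors leave $A$. By (\ref{look}), their total charge is at most
\[
g_v+\beta r'\xi\le\beta\xi+r'g_v=r(m)\xi-r'(\xi-g_v),
\]
where we used $(r'-1)(g_v-\beta\xi)\ge0$. The right side is at most the drop in $\Phi$.

The total charge is therefore at most $r(d)\bar x$, which gives $g_0+\sum_{v\in L}f(v|F_R)\le r(d)\bar x$. Since $F_R$ is feasible, Lemma~\ref{imitate} yields
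\[
p(L\cup M)\le f(F_R)+\sum_{e\in L\cup M}f(e|F_R)\le x+r(d)\bar x+8d\gamma. \qedhere
\]
\end{proof}

To pass from $\sqrt{2d}$ to $\sqrt d$, we also use pairs $u,v$ joined by exactly one edge. Such a pair stays feasible if $u$ is replaced by a similar element that is no heavier in that one knapsack. Keeping the lightest candidate for each knapsack does not suffice, since that candidate might be redundant with the corresponding $v$. We need a few substitutes for $u$ that work in many knapsacks at once and remain available. They cannot then be redundant with all the neighbors of $u$.

Let $K=\lceil b\rceil$ and $\emptyset\ne J\subseteq[d]$. The following summary represents an element $e$ by the vector $(\lceil c_i(e)\rceil)_{i\in J}\in[K]^J$, and compares elements through these vectors. It stores a buffer and an archive, both initially empty.

\begin{algorithm}[H]
\caption{SUMMARY$(J)$, on receiving $u$}\label{summary}
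\begin{algorithmic}[1]
\If{no stored element is at most $u$ in at least $|J|/32$ coordinates}
\State \emph{Admit} $u$ to the buffer.
\EndIf
\If{the buffer has $\lceil K^{4/5}\rceil$ elements}
\For{each nonempty $I\subseteq J$}
\State Copy to the archive a set $D_I$ of at most $1+\log_2K$ buffer elements, such that for every buffer element $q$, some member of $D_I$ is at most $q$ in at least half of the coordinates in $I$.
\EndFor
\State Empty the buffer.
\EndIf
\end{algorithmic}
\end{algorithm}

The set $D_I$ exists. Of any two vectors, one is at most the other on at least half of $I$. So some vector serves more than half of the buffer, itself included. Choose it, and repeat on the vectors not yet served.

\begin{lemma}\label{stable}
Algorithm~\ref{summary} stores $O(b^{4/5})$ elements. For every input $u$, there are a set $J'\subseteq J$ with $|J'|\ge|J|/64$ and inputs $a,a'$, possibly equal, such that both are at most $u$ on $J'$, and at every time after $u$ is processed one of them is stored.
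\end{lemma}
\begin{proof}
Let $a=u$ if $u$ is admitted. Otherwise let $a$ be a stored element that caused its rejection. Then $a\le u$ on a set $I$ with $|I|\ge|J|/32$. If $a$ is never discarded, take $a'=a$ and $J'=I$. Otherwise, when $a$ is discarded, an element $a'\in D_I$ with $a'\le a$ on at least half of $I$ is archived permanently. Let $J'$ be that part of $I$.

We next bound the number of admissions. Suppose $q$ is admitted before $u$ arrives, and $q\le u$ in at least $|J|/16$ coordinates. Then either $q$ or an archived substitute rejects $u$. Consequently, of any two admitted vectors, the later one is strictly smaller in more than $15/16$ of the coordinates.

Take the largest $h$ such that at least $2^{h+1}-1$ vectors are admitted. Place that many on the nodes of a complete binary tree of depth $h$, so that the in-order traversal is the arrival order. Let $X=(X_1,\dots,X_h)$ be the path to a uniformly random leaf. Independently choose $i\in J$ uniformly, and let $Y\in[K]$ be the $i$-th coordinate of the leaf.

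Given $i$, $Y$ and $X_1,\dots,X_{k-1}$, predict that the path turns right exactly when $Y$ is smaller than the $i$-th coordinate of the current node. This predicts $X_k$ with error probability below $1/16$. The binary entropy of $1/16$ is below $0.34$, so Fano's inequality and the chain rule for the entropy $\mathsf H$ give
\[
h=\mathsf H(X|i)\le\mathsf H(Y|i)+\sum_{k=1}^h\mathsf H(X_k|i,Y,X_1,\dots,X_{k-1})\le\log_2K+0.34h .
\]
Hence fewer than $2^{h+2}\le4K^{1.52}$ vectors are admitted, and the buffer is emptied at most $4K^{0.72}$ times. The archive thus has at most $2^{d+2}K^{0.72}(1+\log_2K)=O(b^{4/5})$ elements.
\end{proof}

\begin{algorithm}[H]
\caption{ALL-PAIRS ($\tau$ known)}\label{pairs}
\begin{algorithmic}[1]
\For{every scale, level, allowed $(z,\theta)$ and nonempty $J\subseteq[d]$, in parallel}
\For{each arriving element $e$}
\State Offer $\{a,e\}$ for each $a$ stored in this copy of SUMMARY$(J)$.
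\State Feed $e$ to this copy if $f(e)\ge\theta$ and $c_i(e)\le z_i$ for all $i\in[d]$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $W=p(L)$. Let $Z$ be the sum of $p_u+p_v$ over the adjacent pairs $\{u,v\}$ of $H$, each pair counted once.

\begin{lemma}\label{Zbound}
Algorithm~\ref{pairs} ensures $Z\le(1+\kappa)d\bar x+128W/\kappa$ for every $\kappa>0$.
\end{lemma}
\begin{proof}
Call a pair \emph{heavy} if it is joined by exactly one edge and $p_u+p_v>(1+\kappa)\bar x$. We claim that each $u\in L$ is the earlier member of at most $128/\kappa$ heavy pairs.

Let $J$ be the set of labels of these pairs, and assume $J\ne\emptyset$. Consider the copy of SUMMARY$(J)$ with $z=z^u$ and $\theta=\delta\lfloor f(u)/\delta\rfloor$. It receives $u$. Take $J',a,a'$ from Lemma~\ref{stable}, and let $X$ be the set of the $|J'|$ partners of $u$ whose edges have labels in $J'$.

Let $v\in X$ have label $i$, and let $a''\in\{a,a'\}$ be stored when $v$ arrives. Then $\{a'',v\}$ is feasible. In knapsack $i$, we have $c_i(a'')\le c_i(u)+1$, while $c_i(u)+c_i(v)\le b-1$ because $|O^*|\ge3$. In any other knapsack $k$, we have $c_k(a'')\le c_k(u)+\delta\rho_k$, while $c_k(u)+c_k(v)\le b-\gamma\rho_k$ by Lemma~\ref{structure}.

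This pair is offered, and $f(a'')\ge p_u-\delta$. Hence
\[
f(v|\{a,a'\})\le x-f(a'')\le\bar x-p_u<p_v-\kappa\bar x .
\]
Summing over $X$ gives
\[
p(X)\le f(X)\le f(\{a,a'\})+\sum_{v\in X}f(v|\{a,a'\})\le2x+p(X)-\kappa\bar x|X|.
\]
So $|X|\le2/\kappa$ and $|J|\le128/\kappa$, as claimed.

Every $p_v$ is at most $x$. A pair joined by several edges therefore contributes at most $x$ per edge to $Z$. A single-edge pair that is not heavy contributes at most $(1+\kappa)\bar x$. A heavy pair with earlier member $u$ contributes at most $x+p_u$. Adding these bounds over the at most $d$ edges proves the lemma.
\end{proof}

\begin{lemma}\label{sharp}
Algorithms~\ref{programs} and~\ref{pairs} together ensure $p(L\cup M)\le(\sqrt d+30d^{1/4})\bar x+8d\gamma$.
\end{lemma}
\begin{proof}
Let $m(R)$ be the number of edges inside $R\subseteq L$. Coloring $R$ and applying Lemma~\ref{imitate} to each class gives
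\begin{equation}\label{color}
f(F_R)\le r(m(R))\bar x\quad\text{and}\quad g(R)\le r(m(R))\bar x.
\end{equation}
The choices $R=L$ and $R=\emptyset$ in Lemma~\ref{imitate} then give, respectively,
\begin{equation}\label{crude}
W\le2r(d)\bar x\le4\sqrt d\,\bar x\quad\text{and}\quad p(M)\le2\bar x+8d\gamma.
\end{equation}

Now let $R$ contain each element of $L$ independently with probability $q=d^{-1/4}$. This randomness belongs to the analysis only, since the programs for all $R$ are run. Put $y_v=\min\{p_v,g_v\}$.

For $X=\{v\in L:g_v<p_v\}$ we have $p(X)\le f(X)\le f(F_R)+g(X)$. Hence $y(L)\ge W-f(F_R)$. Since $r(m)\le1+\sqrt{2m}$ and $\E m(R)\le q^2d$, (\ref{color}) gives $\E f(F_R)\le(1+q\sqrt{2d})\bar x$. By Property 3) of Lemma~\ref{imitate}, $y_v$ is independent of the event $v\in R$. Therefore
\begin{equation}\label{ylow}
\E y(R)=q\,\E y(L)\ge q\big(W-(1+q\sqrt{2d})\bar x\big).
\end{equation}

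For an upper bound, fix $R$ and let $Z_R$ be the part of $Z$ due to pairs inside $R$. Give each $v\in R$ with $y_v>0$ an independent exponential clock of rate $y_v$. The vertices whose clocks ring before those of all their neighbors form an independent set $T$, so $y(T)\le g(T)\le\bar x$. Let $\Gamma_v$ consist of $v$ and its neighbors in $R$. Then $v\in T$ with probability $y_v/y(\Gamma_v)$, and $\sum_{v\in R}y(\Gamma_v)\le y(R)+Z_R$. By the Cauchy--Schwarz inequality,
\[
y(R)^2\le\Big(\sum_{v\in R:\,y_v>0}\frac{y_v^2}{y(\Gamma_v)}\Big)\big(y(R)+Z_R\big)\le\bar x\big(y(R)+Z_R\big).
\]
Averaging over $R$ gives $(\E y(R))^2\le\bar x(\E y(R)+q^2Z)$, and so $\E y(R)\le\bar x+q\sqrt{\bar xZ}$. With (\ref{ylow}), this yields
\[
W\le\sqrt{\bar xZ}+\big(1+(1+\sqrt2)d^{1/4}\big)\bar x .
\]
Apply Lemma~\ref{Zbound} with $\kappa=23d^{-1/4}$. By (\ref{crude}), $Z\le(1+46d^{-1/4})d\bar x$, so $\sqrt{\bar xZ}\le(\sqrt d+23d^{1/4})\bar x$. Adding the bound on $p(M)$ in (\ref{crude}) completes the proof.
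\end{proof}

\subsection{Removing the Knowledge of the Optimal Value}\label{final}
The final algorithm tries all plausible values of $\tau$.

\begin{algorithm}[H]
\caption{PRICES-AND-PAIRS}\label{full}
\begin{algorithmic}[1]
\State $\mu:=0$.
\For{each arriving element $e$}
\State Offer $\{e\}$, and set $\mu:=\max\{\mu,f(e)\}$.
\State $Q:=\{2^k: k\in\mathbb Z,\ \mu/2<2^k\le b\mu/\gamma\}$.
\State Start Algorithms~\ref{programs} and~\ref{pairs} for each new $\tau\in Q$, and delete the copies with $\tau\notin Q$.
\State Pass $e$ to all copies.
\EndFor
\State Finish all copies, and return the best feasible set offered.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Algorithm~\ref{full} is deterministic and reads the stream once. Moreover:
\begin{itemize}
\item Its output $S$ is feasible, and $f(S)\ge(1/\varphi(d)-\epsilon)\OPT$, where
\[
\varphi(d)=\min\big\{\sqrt{2d+1/4}+3/2,\ \sqrt d+30d^{1/4}\big\}.
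\]
\item It stores $O(b\log b)$ elements and numbers, and makes $O(b^{4/5}\log^{d+1}b)$ queries per element.
\end{itemize}
If Algorithm~\ref{pairs} is omitted, the guarantee given by the first term of $\varphi(d)$ still holds, with $O(\log^{d+1}b)$ queries per element.
\end{theorem}
\begin{proof}
Let $\tau$ be the power of two with $\tau\le\OPT<2\tau$. The final value of $\mu$ satisfies $\mu\le\OPT\le b\mu$, so the copy for $\tau$ is started and never deleted. Every element that it misses has value below $\gamma\tau/b$. The preceding lemmas therefore apply. In units of $\tau$, Lemmas~\ref{structure}, \ref{greedy} and~\ref{sharp} give
\[
\OPT\le\varphi(d)(x+\gamma)+19d\gamma .
\]
Hence $x\ge\OPT/\varphi(d)-20d\gamma\ge(1/\varphi(d)-\epsilon)\OPT$.

At any time there are $O(\log b)$ values of $\tau$, each with $O(\log^db)$ scales. Under the scale $\rho$, every element has norm at least $1/\min_i\rho_i$, so a program stores $O(\min_i\rho_i)$ elements. At most $(s+1)^d$ scales have $\min_i\rho_i=2^{\lfloor\log_2b\rfloor-s}$. Thus
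\[
\sum_\rho\min_i\rho_i\le b\sum_{s\ge0}(s+1)^d2^{-s}=O(b),
\]
and all programs together use $O(b\log b)$ memory. Each program makes $O(1)$ queries per element and $O(1)$ at the end. By Lemma~\ref{stable}, the summaries hold $O(b^{4/5}\log^{d+1}b)=O(b)$ elements in total, and each of these causes one query per arrival.
\end{proof}

\begin{theorem}\label{half}
For every fixed $d$, each of the following is achieved by a deterministic single-pass algorithm with $O(b\log b)$ memory and $O(\log^{d+1}b)$ queries per element:
\begin{itemize}
\item A set $S$ with $f(S)\ge(1/2-\epsilon)\OPT$ and $c_i(S)\le(1+\epsilon)b$ for all $i$.
\item A feasible set $S$ with $f(S)\ge(1/2-3\epsilon)\OPT$, provided that all weights are at most $\epsilon^2b/\ln(d/\epsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
For the first claim, omit Algorithm~\ref{pairs}, retain the best offered set with loads at most $(1+\epsilon)b$, and apply Lemma~\ref{soft}.

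For the second, run that algorithm with budget $b'=(1-\epsilon)b$. Its output is feasible for $b$. Let $X$ contain each element of an optimal set independently with probability $1-2\epsilon$. In each knapsack, the squared weights of the optimal set sum to at most $\epsilon^2b^2/\ln(d/\epsilon)$. Hoeffding's inequality then gives $\Pr[c_i(X)>b']\le\epsilon/d$. So $X$ is feasible for $b'$ with probability at least $1-\epsilon$. As $\E p(X)=(1-2\epsilon)\OPT$ and $p(X)\le\OPT$, the optimum for $b'$ is at least $(1-3\epsilon)\OPT$. Finally, $(1/2-\epsilon)(1-3\epsilon)\ge1/2-3\epsilon$.
\end{proof}

\subsection{Memory Lower Bound}
We now show that the leading term $\sqrt d$ in Theorem~\ref{main} cannot be reduced, even with extra logarithmic factors of memory.

\begin{theorem}\label{lower}
Fix integers $t\ge2$ and $k\ge0$ with $t(t+k)\le d$. Suppose a randomized single-pass algorithm always returns a feasible set $S$, and $\E f(S)\ge(1/t+\epsilon)\OPT$ on every instance. Then it needs $\Omega(b\log^{k+1}b)$ bits of memory. This holds even for $f(S)=|S|$, integer weights and $n=O(b\log^{k+1}b)$.
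\end{theorem}
\begin{proof}
We use the following result \cite{cks}. Each of $t$ players holds a subset of a universe $U$. The sets are either pairwise disjoint, or they share one element and are otherwise disjoint. A randomized one-way protocol that distinguishes the two cases with error at most $1/3$ needs $\Omega(|U|/t)$ bits of communication in total.

Let $b$ be a large integer, and let $U$ be the set of labels
\[
(z,y_0,\dots,y_k),\qquad z\in[\lfloor b/(3t)\rfloor],\quad y_h\in[\lfloor\log_tb\rfloor].
\]
Then $|U|=\Theta(b\log^{k+1}b)$. Each player creates one element for each label in its set, with the following weights.
\begin{itemize}
\item There is a knapsack for each ordered pair $(i,j)$ of distinct players. In it, an element of player $i$ weighs $b-tz$, an element of player $j$ weighs $t(z-1)+2$, and all other elements weigh $1$.
\item There is a knapsack for each player $i$ and each $h\in\{0,\dots,k\}$. In it, an element of player $i$ weighs $b+1-t^{y_h}$, and all other elements weigh $t^{y_h-1}$.
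\end{itemize}
Here $z$ and $y_h$ refer to the element's own label. This uses $t(t-1)+t(k+1)=t(t+k)$ knapsacks. In any remaining knapsacks, all weights are $1$.

If all players hold the same label, their $t$ elements with that label have load $b$ in knapsacks of the first kind, and $b+1-t^{y_h-1}\le b$ in those of the second kind. So they form a feasible set. Two elements of the same player never fit together, since $b-tz>b/2$.

Now take elements of players $i\ne j$ with labels $(z,y)$ and $(z',y')$. If $z'>z$, their load in the knapsack of the pair $(i,j)$ is at least $b+2$. If $y_h'>y_h$, their load in the knapsack of player $i$ and index $h$ is at least $b+1$. By symmetry, they fit together only if their labels are equal.

Thus $\OPT\le1$ in the disjoint case and $\OPT=t$ in the other. In the latter case $\E|S|\ge1+\epsilon t$ and $|S|\le t$, so $\Pr[|S|\ge2]\ge\epsilon$. The players run $\lceil2/\epsilon\rceil$ independent copies of the algorithm, each passing the memory states to the next. They report an intersection if some output has at least two elements. The error is at most $e^{-2}<1/3$, and the bound follows.
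\end{proof}

On these instances, $O(b\log b)$ elements and words of $O(\log b)$ bits occupy $O(b\log^2b)$ bits. Taking $k=2$ and $t=\lfloor\sqrt d\rfloor-1$ shows that, for $d\ge9$, the best ratio attainable with such memory lies between
\[
\frac1{\sqrt d+30d^{1/4}}\qquad\text{and}\qquad\frac1{\lfloor\sqrt d\rfloor-1}.
\]

\section{Applications}
We record the guarantees for the two models of \cite{yxc}. They are worst-case statements. We report no experiments, and the enumeration in Algorithm~\ref{programs} is too large for direct use.

\subsection{News Recommendation}
The news model has one budget, on reading time, and \cite{hmm} already gives the optimal ratio for it. If a second budget is added, for example on price, Theorem~\ref{main} raises the guarantee from $1/5-\epsilon$ to $0.28-\epsilon$. If each article uses a small enough share of each budget, Theorem~\ref{half} gives nearly $1/2$ for any fixed number of budgets.

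\subsection{Scientific Literature Recommendation}
The literature model has three budgets, for recency, PageRank score and number of references. Since $\varphi(3)=4$, its guarantee rises from $1/7-\epsilon$ to $1/4-\epsilon$.

\section{Conclusions}
With one pass and $O(b\log b)$ memory for each fixed $d$, the optimal ratio for monotone submodular maximization under $d$ knapsack constraints is $(1+o(1))/\sqrt d$. The dependence of the ratio on $d$ disappears when the elements are small or the budgets are slightly flexible. The exact ratio for individual $d\ge2$ remains open, as does the need for the term $d^{1/4}$. The second term of $\varphi(d)$ is the smaller one only for very large $d$, and it would be useful to reduce both its constant and the cost of the enumeration.

\end{document}
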